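\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\al}{\mathcal{A}}
\newcommand{\LPif}{\leftarrow}
\newcommand{\var}{\mathit{var}}
\newcommand{\NG}{\mathit{ng}}
\newcommand{\LF}{\mathit{lf}}
\newcommand{\view}{\mathcal{V}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\bf Polynomial Modular Translations of Nested Logic Programs
Force Exponentially Many Loop Nogoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Nested expressions can be removed from a logic program by distributivity, at an
exponential cost in size, or by labelling subexpressions, at a polynomial cost.
Pearce, Sarsakov, Schaub, Tompits, and Woltran gave a modular translation of the
second kind and left open which method serves a solver better.
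We show that every such saving in size has an exponential worst-case price for
solvers that work with the completion and unfounded sets.
Consider any modular translation into disjunctive programs that preserves the
existence of answer sets and has polynomial size, each atom counting as one
symbol.
We construct inconsistent nested programs of size $O(m)$ whose distributive
translation has size $O(m)$ and is refuted with a single loop nogood, whereas
the given translation requires $2^m$ loop nogoods.
If its rule heads have bounded length, it even requires $2^m$ loop formulas.
The result uses no complexity assumption, and the translation may introduce
arbitrary new atoms and share them between rules.
It follows from a trade-off between size and number of nogoods which partial
distribution nearly attains.
\end{abstract}

\section{Introduction}

Logic programs with nested expressions~\cite{LTT99} are usually evaluated by
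compiling them into the input language of an answer set solver.
The \emph{distributive} translation, $\delta$, multiplies out the expressions and
may enlarge a rule exponentially.
Pearce, Sarsakov, Schaub, Tompits, and Woltran~\cite{PSSTW02} avoided this growth
by a \emph{structural} translation, $\sigma$, which gives every subexpression a
label.
They proved that $\sigma$ is polynomial, strongly faithful, and modular.
Translations with similar guarantees have since been found for propositional
theories~\cite{CPV05} and for recursive aggregates~\cite{AFG15}.

None of these guarantees says how hard the output is to solve.
Pearce \emph{et al.}\ pointed out that the smaller translation need not be the
better one, and proposed to compare the two experimentally.
Ideally, one would have a compiler whose output is as small as that of $\sigma$
and never much harder than that of~$\delta$.

In this paper, we prove that no modular compiler achieves both for the standard
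kind of solver.
Such a solver reasons about the completion of the program and handles recursion
by detecting unfounded sets, recording a \emph{loop formula}~\cite{LZ04,Lee05} or
a \emph{loop nogood}~\cite{GKS12,Drescher08} each time.
Let $\rho$ be any modular translation into disjunctive programs which preserves
the existence of answer sets and has polynomial size, where each atom counts as
one symbol.
We construct inconsistent nested programs $\Pi_1,\Pi_2,\ldots$ with the following
properties:
\begin{itemize}
\item both $\Pi_m$ and $\delta(\Pi_m)$ have size $O(m)$;
\item $\delta(\Pi_m)$ is refuted by $O(m)$ resolution steps from its completion
  and one loop nogood;
\item refuting $\rho(\Pi_m)$ takes at least $2^m$ loop nogoods, even if all
  classical reasoning is free of charge; and
\item if the heads produced by $\rho$ have bounded length, as those produced by
  $\sigma$ do, then it takes at least $2^m$ loop formulas.
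\end{itemize}
More precisely, we exhibit a rule of size $O(n)$ which $\delta$ expands into $2^n$
rules.
A modular translation that spends only $s$ symbols on this rule needs
$\Omega(2^n/(s+n))^m$ loop nogoods on suitable programs made of $m$ units.
Partial distribution matches the base of this bound up to a factor $O(n)$.

Hard programs for one particular translation are easy to find, and
Section~\ref{sec:modular} gives some for~$\sigma$.
The difficulty is that the new atoms of an arbitrary translation have no known
meaning.
They may hold guesses, or pass information between the translations of different
rules.
Our proof never interprets them.
It starts from an answer set of the translation of a \emph{consistent} program,
cuts it into pieces, and reassembles these into many supported models of the
translation of an inconsistent program.
A counting argument then shows that a nogood excluding too many of these models
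would yield an unfounded subset of the original answer set.
We use Ramsey theory to remove the dependence on atom names, following the
treatment of local algorithms by Naor and Stockmeyer~\cite{NS95}.
The idea of rewiring between two points that look alike comes from lower bounds
for monadic NP~\cite{FSV95}.

Lifschitz and Razborov~\cite{LR06} explained the abundance of loop formulas by a
conditional lower bound for translations into classical logic \emph{without} new
atoms.
Janhunen~\cite{Janhunen06} proved that certain classes of programs admit no
faithful modular translation into others.
In our setting, such translations exist, and we bound the cost of using them.
Work on the proof complexity of answer set solving has shown that additional
variables can shorten refutations exponentially~\cite{AGJS06,JO08}, while our
result exhibits an unavoidable loss in the other direction.
Closest in spirit is the theorem of Bessiere \emph{et al.}~\cite{BKNW09} that some
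global constraints have no small clausal encoding with full propagation
strength.
It also ranges over all encodings, but concerns unit propagation and not the
length of refutations.
We know of no earlier exponential lower bound on answer set solving that applies
to all polynomial modular translations.

\section{Preliminaries}

We fix a countably infinite alphabet $\al$ of \emph{source atoms}, ordered like
the natural numbers.
The \emph{size} $|\cdot|$ of a rule or program is its number of symbols, each
occurrence of an atom counting as one.

\subsection{Logic Programs}

An \emph{expression} is built from atoms, $\top$, and $\bot$ by $\wedge$, $\vee$,
and default negation~$\neg$.
A \emph{nested program} is a finite set of rules whose heads and bodies are
expressions, with answer sets defined as in~\cite{LTT99}.
It is \emph{consistent} if it has an answer set.
We write $\var(r)$ for the set of atoms of a rule~$r$.

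A rule $r$ is \emph{disjunctive} if its head is the disjunction of a possibly
empty set $H(r)$ of atoms and its body is a conjunction of literals.
The set of its unnegated body atoms is $B^+(r)$.
For a disjunctive program $P$ and a set $T$ of atoms, the \emph{reduct} $P^T$ is
obtained by deleting the rules that negate an atom of $T$, and then all remaining
negative literals.
The set $T$ is an answer set of $P$ iff it is a minimal model of~$P^T$.

Our hard instances use little nesting.
Call a nested program \emph{simple} if every head is an atom or $\bot$, and only
atoms are negated.
For a simple program $\Pi$, the \emph{distributive translation} $\delta(\Pi)$
multiplies out each body into disjunctive normal form and has one rule for each
disjunct.
For every nested program $R$, the programs $\Pi\cup R$ and $\delta(\Pi)\cup R$
have the same answer sets~\cite{LTT99}.

\subsection{Loop Formulas and Loop Nogoods}

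Let $P$ be a disjunctive program, and let $T$ and $U$ be sets of atoms.
A rule $r$ is \emph{external} for $U$ if $H(r)$ meets $U$ and $B^+(r)$ does not.
The set $U$ is \emph{unfounded for $T$ in $P$} if, for every $r\in P$ external
for $U$, the body of $r$ is false in $T$ or $H(r)\setminus U$ meets~$T$.
This condition is checked rule by rule, and each check involves only the atoms of
that rule.

\begin{proposition}[\cite{LRS97,Lee05}]\label{prop:ufs}
Let $T$ be a model of $P$.
Then, $U$ is unfounded for $T$ in $P$ iff $T\setminus U$ is a model of $P^T$.
In particular, $U$ is unfounded iff $U\cap T$ is, and $T$ is an answer set iff no
unfounded set meets~$T$.
\end{proposition}

A rule $r$ \emph{supports} an atom $a$ in $T$ if its body is true in $T$ and
$H(r)\cap T=\{a\}$.
A model $T$ of $P$ is \emph{supported} if each of its atoms is supported by a rule
of $P$, that is, if no one-element subset of $T$ is unfounded.
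The supported models are the models of the completion of $P$, and they include
the answer sets.

The \emph{loop formula} of $U$ \emph{excludes} those $T$ which meet $U$ and for
which $U$ is unfounded.
A \emph{loop nogood} consists of a set $U$ and a choice, for each external rule
$r$, of either its body or one atom of $H(r)\setminus U$.
It \emph{excludes} those $T$ which meet $U$, falsify the chosen bodies, and
contain the chosen atoms.
We allow any set $U$ here, whether or not it is a loop of the dependency graph.
For programs without disjunction the two notions coincide.

\begin{definition}
For an inconsistent disjunctive program $P$, let $\NG(P)$ be the least number of
loop nogoods that together exclude all supported models of~$P$.
Let $\LF(P)$ be the corresponding number of loop formulas.
\end{definition}

Clearly, $\LF(P)\le\NG(P)$.
A solver whose conclusions follow classically from the completion and the loop
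nogoods it has generated must generate at least $\NG(P)$ of them before reporting
inconsistency.
This holds for every choice of heuristics, clause learning, and restarts.
The same applies to $\LF(P)$ and loop formulas.

\section{Modular Translations}\label{sec:modular}

We now state the conditions on translations, adapting those of~\cite{PSSTW02}.

\begin{definition}
A \emph{translation} is a function $\rho$ from simple programs over $\al$ to
disjunctive programs over some extension of~$\al$.
We write $\rho(r)$ for $\rho(\{r\})$.
The translation is
\begin{enumerate}
\item \emph{modular} if $\rho(\Pi\cup\Pi')=\rho(\Pi)\cup\rho(\Pi')$ for all
  $\Pi,\Pi'$;
\item \emph{bounded} if $|\rho(r)|$ is bounded by some function of $|r|$, and of
  \emph{polynomial size} if this function can be taken to be a polynomial;
\item \emph{consistency-preserving} if $\Pi$ is consistent exactly when
  $\rho(\Pi)$ is; and
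\item \emph{strongly faithful} if, for all $\Pi$ and all nested programs $R$ over
  $\al$, the answer sets of\/ $\Pi\cup R$ are the sets $T\cap\al$ where $T$ is an
  answer set of $\rho(\Pi)\cup R$.
\end{enumerate}
\end{definition}

Every translation that is faithful in the sense of~\cite{PSSTW02}, and so every
strongly faithful one, is consistency-preserving.
Our lower bound needs only this weakest condition.

The distributive translation is the natural yardstick, because no strongly
faithful translation ever needs fewer loop formulas.

\begin{proposition}\label{prop:optimal}
If $\rho$ is strongly faithful and $\Pi$ is an inconsistent simple program, then
$\LF(\delta(\Pi))\le\LF(\rho(\Pi))$.
\end{proposition}

\begin{proof}
Let $T$ be a supported model of $\delta(\Pi)$.
Let $R$ contain the rule $\bigvee(T\setminus X)\LPif\bigwedge X$ for each model
$X\subsetneq T$ of $\delta(\Pi)^T$.
Among the subsets of $T$, this rule is violated by $X$ alone.
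So $T$ is an answer set of $\delta(\Pi)\cup R$, and $\rho(\Pi)\cup R$ has an answer
set $T'$ with $T'\cap\al=T$.

Suppose that $U$ meets $T'$ and is unfounded for $T'$ in $\rho(\Pi)$.
Then, $T'\setminus U$ must violate $R$, so $T\setminus U$ is one of the sets~$X$.
Hence, $U$ meets $T$ and is unfounded for $T$ in $\delta(\Pi)$.
Applied to one-element sets, this shows that $T'$ is a supported model of
$\rho(\Pi)$.
Thus, any family of sets whose loop formulas exclude all supported models of
$\rho(\Pi)$ has a member excluding $T'$, and that member excludes~$T$.
\end{proof}

For the structural translation $\sigma$, the gap is exponential already on the
program
\[
\{\,d_i\LPif a\vee b_i,\quad b_i\LPif\neg c_i,\quad c_i\LPif\neg b_i
\mid 1\le i\le m\,\}\ \cup\ \{\bot\LPif\neg a\}.
\]
Its distributive translation has no supported model, since $a$ occurs in no head.
But $\sigma$ adds rules making each subexpression equivalent to its label, so $a$
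and its label support each other.
Each of the $2^m$ choices of the $b_i$ therefore extends to a supported model
containing~$a$.
An unfounded set meeting this model contains $a$, and it contains the label of
$a\vee b_i$ exactly if $b_i$ is false.
So these models need $2^m$ different loop formulas.
This particular defect disappears if labels of body expressions are defined in
one direction only.
Our aim is to show that no such repair works in general.

The first ingredient is that a bounded translation behaves uniformly on a
suitable infinite set of atoms.

\begin{lemma}\label{lem:uniform}
Let $\rho$ be bounded, and let $M\ge1$.
There is an infinite set $\al_0\subseteq\al$ with the following property.
The atoms in the translations of rules over $\al_0$ of size at most $M$ can be
given distinct names $f(J)$, where $f$ is a symbol and $J\subseteq\al_0$, such that
for each such rule $r$:
\begin{enumerate}
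\item if $f(J)$ occurs in $\rho(r)$, then $J\subseteq\var(r)$; and
\item if $\pi:\var(r)\to\al_0$ is strictly increasing, then $\rho(\pi r)$ results
  from $\rho(r)$ by replacing each $f(J)$ with $f(\pi J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Up to increasing renamings, there are finitely many rules $\theta(\bar x)$ of size
at most $M$, where $\bar x$ lists the atoms in increasing order.
Since $\rho$ is bounded, there are finitely many possibilities for
$\rho(\theta(\bar x))$ up to renaming.
By Ramsey's theorem, we may pass to an infinite set on which, for each $\theta$,
this is one fixed program filled in with distinct atoms
$\Phi_{\theta,1}(\bar x),\Phi_{\theta,2}(\bar x),\ldots$
We obtain finitely many functions $\Phi$ in all.

By the canonical theorem of Erd\H{o}s and Rado~\cite{ER50}, we may pass to an
infinite subset on which each $\Phi$ has a set of positions such that
$\Phi(\bar x)=\Phi(\bar y)$ iff $\bar x$ and $\bar y$ agree in these positions.
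Let $J_\Phi(\bar x)$ be the set of entries of $\bar x$ in these positions.
By Ramsey's theorem again, there is an infinite subset $\al_1$ on which the truth
of $\Phi(\bar x)=\Psi(\bar y)$ depends only on $\Phi$, $\Psi$, and the order pattern
of $(\bar x,\bar y)$.

We claim that $\Phi(\bar x)=\Psi(\bar y)$ implies $J_\Phi(\bar x)=J_\Psi(\bar y)$.
Both statements depend only on the order pattern, so we may assume that no two
entries are consecutive in~$\al_1$.
If an atom belongs to just one of the two sets, replace it in both tuples by its
successor in~$\al_1$.
This preserves the pattern but changes exactly one side of the equation, which is
impossible.

Write $\Phi\sim\Psi$ if $\Phi(\bar x)=\Psi(\bar y)$ for some tuples over~$\al_1$.
Let $\al_0$ consist of the elements of $\al_1$ in positions
$2M+1,\,2(2M+1),\ldots$
If $\Phi\sim\Psi$, there is enough room to realise the witnessing pattern in
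$\al_1$ with any $J\subseteq\al_0$ of the right size as the common set.
Hence, $\Phi(\bar x)=\Psi(\bar y)$ whenever
$J_\Phi(\bar x)=J_\Psi(\bar y)\subseteq\al_0$.
In particular, $\sim$ is an equivalence relation.
Give $\Phi(\bar x)$ the name $f(J_\Phi(\bar x))$, where $f$ is the class of~$\Phi$.
\end{proof}

We call $J$ the \emph{index} of the atom $f(J)$.
Atoms with empty index are \emph{global}.

\section{Main Construction}\label{sec:main}

Throughout this section, $\rho$ is a modular, bounded, and consistency-preserving
translation, and $n\ge4$ and $m\ge1$ are fixed.
The only rule with a nested body that we use is
\begin{equation}\label{eq:rule}
h\ \LPif\ \bigwedge_{i=1}^n
\bigl((p_{i,0}\wedge q_{i,0})\vee(p_{i,1}\wedge q_{i,1})\bigr).
\end{equation}
Let $s(n)$ be the largest size of the translation of a copy of this rule.
Let $c\ge1$ bound the size of the translation of every rule $a\LPif b$.
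Note that $c$ does not depend on~$n$.
Put
\[
L=2^c,\qquad t=s(n)+(2n+1)c .
\]
Statements involving the letter $d$ assume in addition that every head produced
by $\rho$ has at most $d$ atoms.

The construction has four steps:
\begin{enumerate}
\item define small programs called \emph{units}, which depend on a set
  $W\subseteq\{0,1\}^n$, and choose $W$ by counting;
\item in an answer set of the translation of a consistent program, find many
  units that look alike from the outside;
\item assemble an inconsistent program $\Pi$ and many supported models of
  $\rho(\Pi)$; and
\item show that one loop nogood excludes few of these models.
\end{enumerate}

Apply Lemma~\ref{lem:uniform} with $M$ large enough for all rules below; their
sizes are bounded in terms of $n$ and~$L$.
Our source atoms come in the kinds
\[
u,\quad o,\quad q_{1,0},\ldots,q_{n,1},\quad p_{1,0},\ldots,p_{n,1},\quad h .
\]
We reserve a sufficiently long interval of $\al_0$ for each kind, in this order.
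When copying a program, we keep the order of the atoms within each kind.
Every renaming used below is then increasing on each rule.

\bigskip\noindent
We start with Step~1.
Let $W\subseteq\{0,1\}^n$ and $V=\{0,1\}^n\setminus W$.

\begin{definition}
Let $e$ and $g$ be distinct atoms of kind $u$, and let $o$ be of kind~$o$.
A \emph{unit on $(e,g,o)$} consists of a chooser and one or more blocks.
The \emph{chooser} has fresh atoms $q_{i,b}$ and the rules
\begin{gather*}
q_{i,0}\LPif\neg q_{i,1},\qquad q_{i,1}\LPif\neg q_{i,0}\qquad(1\le i\le n),\\
\bot\LPif q_{1,v_1}\wedge\dots\wedge q_{n,v_n}\qquad(v\in V).
\end{gather*}
A \emph{block with key} $v\in\{0,1\}^n$ has fresh atoms $p_{i,b}$ and $h$, and
consists of rule~\eqref{eq:rule} together with
\[
o\LPif h,\qquad p_{i,v_i}\LPif e,\qquad p_{i,1-v_i}\LPif g\qquad(1\le i\le n).
\]
A \emph{good unit} has a single block, whose key lies in $W$.
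A \emph{bad unit} has one block for each key in~$V$.
\end{definition}

The chooser \emph{selects} a string $w\in W$ by making the atoms $q_{i,w_i}$ true.
A block derives $o$ from $e$ without the help of $g$ exactly if its key is the
selected string.
This can happen in a good unit, but not in a bad one.

The non-global atoms in the translation of a unit are of two sorts.
\emph{Internal} atoms have an index containing a fresh atom of the unit.
By Lemma~\ref{lem:uniform}, they occur in the translation of no rule outside the
unit.
\emph{Boundary} atoms have index $\{e\}$, $\{g\}$, or $\{o\}$.
They stem from rules of the form $a\LPif b$, so there are at most $c$ for each of
the three indices.
The same symbols $f$ occur with index $\{e\}$ as with index $\{g\}$, and they are
the same for all units.

Two rules of blocks are \emph{counterparts} if their heads are of the same kind.
Corresponding rules of two choosers are counterparts as well.
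Counterparts differ by an increasing renaming, so Lemma~\ref{lem:uniform} provides
an isomorphism between their translations.
If the keys differ, this renaming may send the atom $e$ of one unit to the atom
$g$ of the other, or vice versa.
However, an index containing both some $p_{i,b}$ and one of $e,g$ is contained in
only one rule.
Consequently, between two programs that each consist of a chooser and one block,
the isomorphisms combine into a single bijection of the internal atoms, whatever
the keys are.

An atom in the translation of a block is \emph{private} if its index contains $h$
or some $p_{i,b}$, and \emph{shared} otherwise.
All blocks of a unit have the same shared atoms.
The next definition captures what a nogood can know about a block.

\begin{definition}
A \emph{profile} consists of a set $U_{\rm sh}$ of shared atoms and, for each of
the $2n+2$ rules $r$ of a block and each $\gamma\in\rho(r)$, a family of subsets of
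$H(\gamma)$, called \emph{safe}.
Safe sets are carried over to blocks of all keys by the counterpart isomorphisms.
The profile is \emph{plain} if, for each $\gamma$, either all subsets are safe or
there is some $Z\subseteq H(\gamma)$ such that the safe sets are those not
including~$Z$.

The profile \emph{accepts} a key $v$ if there is a set $U_{\rm pr}$ of private
atoms of a block with key $v$ such that, for $U=U_{\rm sh}\cup U_{\rm pr}$, the set
$H(\gamma)\cap U$ is safe for every $\gamma$ in the translation of this block that
is external for~$U$.
Otherwise, it \emph{rejects}~$v$.
\end{definition}

By Lemma~\ref{lem:uniform}, the profiles and the keys they reject depend neither
on the particular atoms of the unit nor on~$W$.

\begin{lemma}\label{lem:W}
The set $W$ can be chosen such that:
\begin{enumerate}
\item $|W|\ge2^{n-1}$;
\item for all $i$ and $b$, some $v\in V$ has $v_i=b$; and
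\item a profile accepting all keys in $V$ rejects at most $2t+2$ keys if it is
  plain, and at most $2^{d+1}t+2$ keys if heads have at most $d$ atoms.
\end{enumerate}
\end{lemma}

\begin{proof}
The translations of the rules of a block have total size at most~$t$.
So there are at most $2^t$ choices for $U_{\rm sh}$.
The safe sets of $\gamma$ are described by $|H(\gamma)|+1\le|\gamma|$ bits in a
plain profile, and by $2^{|H(\gamma)|}$ bits in any profile.
The number of profiles is thus at most $2^\tau$, where $\tau=2t$ in the first case
of Item~3 and $\tau=2^{d+1}t$ in the second.

Choose $W$ uniformly at random.
A profile accepts all of $V$ iff its rejected keys lie in $W$.
If it rejects at least $\tau+3$ keys, this has probability at most $2^{-\tau-3}$.
Hence, each case of Item~3 fails with probability at most $1/8$.
Item~1 fails with probability at most $1/2$, and Item~2 with probability at most
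$2n\cdot2^{-2^{n-1}}\le1/32$.
These probabilities sum to less than~$1$.
\end{proof}

\bigskip\noindent
We fix such a set $W$ and turn to Step~2.
For each $w\in W$, let $\Theta_w$ be the program with fresh atoms $u_0,\ldots,u_L$
and $o_{x,y}$ $(0\le x<y\le L)$ that consists of the rules
\[
u_0\LPif\top,\qquad
u_y\LPif o_{0,y}\wedge\dots\wedge o_{y-1,y},\qquad
\bot\LPif\neg u_y\qquad(1\le y\le L)
\]
and, for all $x<y$, a good unit with key $w$ on $(u_x,u_y,o_{x,y})$.
If all its choosers select $w$, then $u_0,u_1,\ldots,u_L$ are derived in turn, so
$\Theta_w$ is consistent.
The programs $\Theta_w$ have disjoint sets of atoms, and therefore their union
$\Theta$ is consistent too.
Fix an answer set $S$ of $\rho(\Theta)$.

Since $\Theta_w$ has $2^c+1$ atoms of kind $u$, there are $x<y$ such that the unit
on $(e,g,o)=(u_x,u_y,o_{x,y})$ satisfies
\begin{equation}\label{eq:alike}
f(\{e\})\in S\iff f(\{g\})\in S
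\qquad\text{for all its boundary atoms } f(\{e\}).
\end{equation}
Choose one such unit and call it~$D_w$.

\begin{definition}
The \emph{type} of $w\in W$ consists of
\begin{enumerate}
\item the set of boundary atoms of $D_w$ that belong to $S$;
\item the set of those supported in $S$ by a rule of $\rho(D_w)$; and
\item the \emph{view} of $D_w$: the family of the boundary parts of all sets
  $U\subseteq S$ that consist of boundary and internal atoms of $D_w$ and are
  unfounded for $S$ in $\rho(D_w)$.
\end{enumerate}
Here, boundary atoms of different units are identified by matching their triples
$(e,g,o)$.
\end{definition}

There are at most $\kappa=2^{6c+2^{3c}}$ types, a number independent of~$n$.
Let $W'\subseteq W$ be a largest set of strings of equal type, so that
\begin{equation}\label{eq:many}
|W'|\ge2^{n-1}/\kappa .
\end{equation}
Let $\view$ be their common view, and fix some $w_0\in W'$.

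\bigskip\noindent
For Step~3, we replace a good unit by $m$ bad ones.

\begin{definition}
Let $F$ be a fresh copy of\/ $\Theta_{w_0}\setminus D_{w_0}$, and from now on let
$(e,g,o)$ be the copy of the triple of $D_{w_0}$.
Let $N_1,\ldots,N_m$ be bad units on $(e,g,o)$, and let $\partial$ be their common
set of boundary atoms.
Then,
\[
\Pi=\Theta\cup F\cup N_1\cup\dots\cup N_m .
\]
\end{definition}

The intact program $\Theta$ is included in order to keep true global atoms out of
unfounded sets.

\begin{lemma}\label{lem:easy}
One loop nogood excludes all models of $\delta(\Pi)$.
Together with the completion, it has a resolution refutation with
$O(|\delta(\Pi)|)$ steps.
In particular, $\Pi$ is inconsistent.
\end{lemma}

\begin{proof}
Let $U_0$ consist of $g$, $o$, and, for each block of a bad unit, its atom $h$ and
its atoms $p_{i,1-v_i}$, where $v$ is its key.
The only rules of $\delta(\Pi)$ external for $U_0$ are the rules
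\[
h\LPif\bigwedge_{i=1}^n(p_{i,v_i}\wedge q_{i,v_i}),
\]
one for each such block.
As $v\in V$, the body of this rule contradicts a constraint of the chooser.
With the usual variables for bodies, its falsity is derived in $O(n)$ resolution
steps.
The nogood for $U_0$ then yields that $g$ is false, contradicting
$\bot\LPif\neg g$.
\end{proof}

For every $\omega=(\omega_1,\ldots,\omega_m)\in(W')^m$, we define an interpretation
$T_\omega$ of $\rho(\Pi)$:
\begin{itemize}
\item an atom of $\rho(\Theta)$ has its value in $S$; this covers all global atoms;
\item any other atom of $\rho(F)$ or of $\partial$ has the value in $S$ of its
  original in $\rho(\Theta_{w_0})$; and
\item an internal atom of $N_k$ has the value in $S$ of its image in
  $\rho(D_{\omega_k})$ under the counterpart isomorphisms.
\end{itemize}
These interpretations have the following property:
\begin{quote}
$(\ast)$\quad If $r\in N_k$ has the counterpart $r'\in D_{\omega_k}$, then each
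atom of $\rho(r)$ has the same value in $T_\omega$ as its image in $\rho(r')$ has
in~$S$.
\end{quote}
For global and internal atoms, this holds by definition.
For boundary atoms, it holds because $\omega_k$ and $w_0$ have the same type, and
because by~\eqref{eq:alike} it does not matter whether $e$ and $g$ are exchanged.

\begin{lemma}\label{lem:supported}
Every $T_\omega$ is a supported model of $\rho(\Pi)$.
\end{lemma}

\begin{proof}
By modularity and $(\ast)$, each rule of $\rho(\Pi)$ is evaluated in $T_\omega$ like
some rule of $\rho(\Theta)$ in~$S$.
So $T_\omega$ is a model.
Let $a\in T_\omega$.
If $a$ occurs in $\rho(\Theta)$, it keeps the support it has in~$S$.

Suppose that $a$ is internal to $N_k$.
Its image is supported in $S$ by a rule of $\rho(r')$ for some $r'\in D_{\omega_k}$.
Choose a block of $N_k$ such that $a$ occurs in the translation of this block or of
the chooser.
The translation of the counterpart of $r'$ in this block or chooser supports $a$,
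by~$(\ast)$.

Otherwise, $a$ is the copy of a non-global atom, which is supported in $S$ by a
rule of $\rho(r')$ for some $r'\in\Theta_{w_0}$.
If $r'\notin D_{w_0}$, the copy of that rule supports~$a$.
If $r'\in D_{w_0}$, then $a\in\partial$.
By equality of types, the corresponding boundary atom of $D_{\omega_1}$ is then
supported by a rule of $\rho(r'')$ for some $r''\in D_{\omega_1}$.
If the head of $r''$ is of kind $o$, take its counterpart in any block of~$N_1$.
If it is of kind $p_{i,b}$, take its counterpart in a block of $N_1$ whose key
agrees with $\omega_1$ in position~$i$.
Such a block exists by Lemma~\ref{lem:W}, and for this rule the isomorphism does
not exchange $e$ and~$g$.
In both cases, the translation of the counterpart supports~$a$.
\end{proof}

\bigskip\noindent
Step~4 rests on the following restriction on unfounded sets.

\begin{lemma}\label{lem:boundary}
Let $U\subseteq T_\omega$ be non-empty and unfounded for $T_\omega$ in $\rho(\Pi)$.
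Then, $U$ contains no global atom, and $U\cap\partial\notin\view$.
\end{lemma}

\begin{proof}
The part of $U$ occurring in $\rho(\Theta)$ is an unfounded subset of the answer
set $S$, and so it is empty.
In particular, $U$ contains no global atom.

Assume that $U\cap\partial\in\view$.
Let $U_1$ be a set witnessing this for $D_{w_0}$.
Let $U_2$ consist of the originals of those atoms of $U$ that occur in $\rho(F)$
or in~$\partial$.
The sets $U_1$ and $U_2$ agree on the boundary of $D_{w_0}$ and contain no global
atoms.
Hence, $U_1\cup U_2$ agrees with $U_1$ on the atoms of $\rho(D_{w_0})$, agrees with
$U_2$ on those of $\rho(\Theta_{w_0}\setminus D_{w_0})$, and avoids those of
$\rho(\Theta_w)$ for $w\ne w_0$.
It is therefore an unfounded subset of $S$ in $\rho(\Theta)$, and so it is empty.

Thus, $U$ consists of internal atoms of the bad units.
Choose $k$ and a block of $N_k$ such that $U$ meets the translation of this block
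together with the chooser.
Map the part of $U$ occurring there to the internal atoms of $D_{\omega_k}$.
By $(\ast)$, and since $U$ has no boundary or global atoms, the image is a
non-empty subset of $S$ that is unfounded in $\rho(D_{\omega_k})$.
Being internal, it is unfounded in $\rho(\Theta)$ as well.
This contradicts the choice of~$S$.
\end{proof}

\begin{lemma}\label{lem:few}
A loop nogood of $\rho(\Pi)$ excludes $T_\omega$ for at most $(2t+2)^m$
tuples~$\omega$.
If heads have at most $d$ atoms, a loop formula does so for at most
$(2^{d+1}t+2)^m$ tuples.
\end{lemma}

\begin{proof}
Let $U$ be the set underlying the nogood or formula.
Fix $k$, and put
\[
Y=\{\omega_k\mid T_\omega\text{ is excluded}\}.
\]
It suffices to bound $|Y|$ by $2t+2$ or $2^{d+1}t+2$, respectively.

We define a profile.
Let $U_{\rm sh}$ be the set of shared atoms of $N_k$ that lie in~$U$.
For a rule $\gamma$ in the translation of a block and for $w\in Y$, we say that the
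body or an atom of $\gamma$ is \emph{true at $w$} if its image in $\rho(D_w)$ is
true in~$S$.
Declare $X\subseteq H(\gamma)$ safe as follows:
\begin{itemize}
\item for a nogood, if the body is false at all $w\in Y$, or some atom of
  $H(\gamma)\setminus X$ is true at all $w\in Y$;
\item for a loop formula, if at each $w\in Y$ the body is false or some atom of
  $H(\gamma)\setminus X$ is true.
\end{itemize}
The first profile is plain, and its safe sets also satisfy the second condition.

The profile accepts every $v\in V$.
Indeed, $N_k$ has a block with key $v$, and by $(\ast)$ the private atoms of this
block that lie in $U$ serve as $U_{\rm pr}$.

We claim that the profile rejects every $w\in Y$.
Take an excluded $T_\omega$ with $\omega_k=w$.
Let $D$ be the unit on $(e,g,o)$ consisting of the chooser of $N_k$ and a new block
with key~$w$.
It is an exact copy of $D_w$.
Let $S'$ be the model of $\rho(D)$ obtained by copying $S$ from $\rho(D_w)$.
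It agrees with $T_\omega$ on the shared atoms and on the atoms in the translation
of the chooser.

Suppose that $w$ is accepted, with witness $U_{\rm pr}$.
Let $U'$ consist of $U_{\rm pr}$, $U_{\rm sh}$, and the atoms of $U$ in the
translation of the chooser.
Then, $U'$ is unfounded for $S'$ in $\rho(D)$.
For the rules coming from the chooser, this holds because $U$ is unfounded for
$T_\omega$.
For those coming from the block, it holds by the definition of safe sets, as
$w\in Y$.
By Proposition~\ref{prop:ufs}, $U'\cap S'$ is unfounded too.
It has the same global atoms and the same boundary atoms as $U\cap T_\omega$, which
is non-empty and unfounded for~$T_\omega$.
By the first part of Lemma~\ref{lem:boundary}, there are no such global atoms.
So $U'\cap S'$ witnesses that $U\cap T_\omega\cap\partial\in\view$, contrary to the
second part of that lemma.

The profile thus accepts all of $V$ and rejects all of $Y$.
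Lemma~\ref{lem:W} now gives the required bound on~$|Y|$.
\end{proof}

Putting the four steps together gives the trade-off.

\begin{theorem}\label{thm:main}
Let $\rho$ be a modular, bounded, and consistency-preserving translation, and let
$s(n)$ be the largest size of its output on a copy of rule~\eqref{eq:rule}.
There is a constant $C$ such that, for all $n\ge4$ and $m\ge1$, some inconsistent
simple program $\Pi$ has the following properties:
\begin{enumerate}
\item both $\Pi$ and $\delta(\Pi)$ have size at most $Cn4^nm$;
\item $\delta(\Pi)$ is refuted from its completion and one loop nogood by
  $O(|\delta(\Pi)|)$ resolution steps;
\item $\displaystyle
  \NG(\rho(\Pi))\ge\Bigl(\frac{2^n}{C\,(s(n)+n)}\Bigr)^{m}$; and
\item $\displaystyle
  \LF(\rho(\Pi))\ge\Bigl(\frac{2^{n-d}}{C\,(s(n)+n)}\Bigr)^{m}$,
  provided that all heads produced by $\rho$ have at most $d$ atoms.
\end{enumerate}
The constant depends only on the sizes of the translations of rules $a\LPif b$.
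\end{theorem}

\begin{proof}
Take the program $\Pi$ constructed above.
It has $O(L^22^n+m)$ choosers and $O((L^2+m)2^n)$ blocks, each of size $O(n2^n)$
before and after applying~$\delta$.
Its other rules have total size $O(L^22^n)$.
This gives Item~1, and Item~2 is Lemma~\ref{lem:easy}.

Since $\Pi$ is inconsistent, so is $\rho(\Pi)$.
By Lemma~\ref{lem:supported} and~\eqref{eq:many}, the model $T_\omega$ has to be
excluded for at least $(2^{n-1}/\kappa)^m$ tuples~$\omega$.
We have
\[
2t+2\le12c\,(s(n)+n)
\quad\text{and}\quad
2^{d+1}t+2\le2^d\cdot12c\,(s(n)+n).
\]
So Lemma~\ref{lem:few} yields Items~3 and~4 for any $C\ge24c\kappa$.
\end{proof}

If $s(n)=o(2^n)$, we can fix $n$ such that the bases in Items~3 and~4 are at
least~$2$.
This yields the result announced in the introduction.

\begin{corollary}
Let $\rho$ be a modular and consistency-preserving translation that has polynomial
size or, more generally, is bounded with $s(n)=o(2^n)$.
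Then, there are inconsistent simple programs $\Pi_m$ such that $\Pi_m$ and
$\delta(\Pi_m)$ have size $O(m)$, and
\[
\NG(\delta(\Pi_m))\le1,\qquad \NG(\rho(\Pi_m))\ge2^m .
\]
If the heads produced by $\rho$ have bounded length, the programs can be chosen
such that $\LF(\rho(\Pi_m))\ge2^m$.
\end{corollary}

We close this section by showing that, for the programs constructed here, the
base in Item~3 is optimal up to a factor $O(n)$.

\begin{proposition}
For $0\le j\le n$, there is a modular, bounded, and strongly faithful translation
$\rho_j$ that leaves rules $a\LPif b$ unchanged, has $s(n)=O(n2^j)$, and satisfies
$\NG(\rho_j(\Pi))\le2^{(n-j)m}$ for every program $\Pi$ of the form constructed
above.
\end{proposition}

\begin{proof}
Translate each copy of rule~\eqref{eq:rule}, using its own new atoms
$\ell_{j+1},\ldots,\ell_n$, into
\begin{gather*}
\ell_i\LPif p_{i,b}\wedge q_{i,b}\qquad(i>j,\ b\in\{0,1\}),\\
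h\LPif\bigwedge_{i\le j}(p_{i,z_i}\wedge q_{i,z_i})\wedge\bigwedge_{i>j}\ell_i
\qquad(z\in\{0,1\}^j),
\end{gather*}
and apply $\delta$ to all other rules.
A new atom that has a non-recursive definition and otherwise occurs only
unnegated in bodies can be replaced by its definition, without affecting the
answer sets on the remaining atoms~\cite{Ferraris11}.
Hence, $\rho_j$ is strongly faithful.

Fix a string $y_k\in\{0,1\}^{n-j}$ for each bad unit $N_k$.
Enlarge the set $U_0$ from Lemma~\ref{lem:easy} as follows.
For each block of $N_k$ whose key $v$ does not end in $y_k$, add $\ell_i$ for one
position $i>j$ where they differ.
The only external rule of such a block is
$\ell_i\LPif p_{i,v_i}\wedge q_{i,v_i}$.
For a block whose key $v$ ends in $y_k$, the only external rule is the rule for $h$
with $z=v_1\cdots v_j$.
All these bodies are false if each $N_k$ selects a string of $W$ ending in~$y_k$.
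Every supported model contains $g$ and selects a string of $W$ in each unit.
So one nogood for each choice of $(y_1,\ldots,y_m)$ suffices.
\end{proof}

\section{Conclusion}

We have compared translations of nested programs by the number of unfounded sets
that a solver has to record.
On simple programs, the distributive translation needs the fewest loop formulas
among all strongly faithful translations.
Every modular, consistency-preserving translation of polynomial size needs
exponentially many loop nogoods on some programs where the distributive one is of
linear size and needs just one.
The choice that Pearce \emph{et al.}~\cite{PSSTW02} left to experiments therefore
cannot be avoided by a better labelling.

The lower bound uses rule~\eqref{eq:rule} only through the consistency of $\Theta$
and the inconsistency of~$\Pi$.
Both are unaffected if this rule is replaced by the cardinality rule deriving $h$
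from any $n$ of the $2n$ conjunctions $p_{i,b}\wedge q_{i,b}$.
The same bound thus holds for bounded, modular, consistency-preserving
translations of such recursive aggregates.

The result is about solvers that work on the translated program as given.
It does not cover global rewriting.
For simple programs, non-modular polynomial translations can remove the need for
loop nogoods altogether~\cite{LZ03,Janhunen06}.
Nor does it cover translations whose output on a rule grows without bound with the
length of its atom names.
Finally, we have proved the bound for loop formulas, as opposed to loop nogoods,
only for short heads.
Whether long disjunctive heads can circumvent it remains open.

\end{document}
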